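# Testing the existence of a transformation between the slopes in scalar-on-function regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given two independent samples from scalar-on-function regression models, we test whether one slope is a function of the other. Under the null hypothesis, $\beta_1=g\circ\beta_2$ for an unknown $g$ in a Hölder ball of order $r>0$. Under the alternative, $\beta_1$ is separated in $L_2$ from every function of $\beta_2$. The slopes are $s$-Hölder on a cube of dimension $d\le3$ and the errors are Gaussian. The covariates have bounded kurtosis and unknown covariances comparable to a Sobolev operator of order $-2\gamma$. We show that the minimax separation rate is
$$n^{-2s/(4s+4\gamma+d)}+n^{-rs/(2s+2\gamma+d)},$$
up to constants if $r>1+d/(4s+4\gamma+d)$ and up to logarithms otherwise. Above this threshold, the existence of a transformation is as easy to test as the hypothesis $\beta_1=0$. For Lipschitz $g$ it is, up to logarithms, as hard as estimating the slopes. With no restriction on $g$, no test is uniformly consistent. If $d=1$, $s\ge3$ and the critical points of $\beta_2$ are uniformly non-degenerate and interior, an arbitrary $g$ can again be tested at the first rate. The tests are randomized and use the smoothness indices and the constants in the assumptions.

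## 1 Introduction

### 1.1 Background, Problem of Interest and Literature Review

Scalar-on-function regression relates a real response to a random curve or image through a slope function. When the model is fitted in two populations, one wants to know how the two slopes are related. Horváth, Kokoszka and Reimherr (2009) test their equality, and Dette and Tang (2022) test for a relevant difference. Guha Niyogi and Dhar (2024) proposed the more flexible relation $\beta_1(t)=g(\beta_2(t))$. It acts on the values of the slopes, whereas curve registration acts on their argument (Collier and Dalalyan, 2015). They test a linear $g$ against a non-linear one.

Both of their hypotheses take the existence of $g$ for granted. This is a strong assumption: whenever $\beta_2$ takes the same value at two locations, so must $\beta_1$. It restricts $\beta_1$ whenever $\beta_2$ is a non-monotone curve or an image, and if it fails there is no transformation to study. We ask whether this assumption can be tested, and how accurately.

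There are two benchmarks,
$$\psi_n=n^{-s/(2s+2\gamma+d)},\qquad \rho_n=n^{-2s/(4s+4\gamma+d)}.\tag{1}$$
The first is the rate for estimating a slope (Hall and Horowitz, 2007). The second is polynomially faster. It is the rate for detecting a signal in a mildly ill-posed problem (Ingster, Sapatinas and Suslina, 2012). For tests of a zero slope, see Hilgert, Mas and Verzelen (2013) and Lei (2014).

The general theory of composite hypotheses does not settle our problem. Covering and infimum tests reach the detection rate when the null class has small entropy (Gayraud and Pouet, 2005; Bull and Nickl, 2013), but our null allows every $\beta_2$ that the alternative does. Larger nulls have been treated when they are convex (Juditsky and Nemirovski, 2002; Blanchard, Carpentier and Gutzeit, 2018) or defined by a quadratic functional (Comminges and Dalalyan, 2013). Ours is neither. The closest work in spirit is that of Blanchard et al., where the smoothness of the boundary of a convex null affects the rate. We know of no earlier separation rate for the existence of a transformation, even in Gaussian white noise.

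### 1.2 Contributions

We assume Gaussian errors, Hölder slopes, $d\le3$, and covariates with bounded kurtosis and Sobolev-type covariances. The precise conditions are in Section 4.

The main result, Theorem 4.4, gives the minimax exponent for every smoothness $r>0$ of the transformation. The rate is $\rho_n+\psi_n^r$, with a transition at
$$r^*=1+\frac{d}{4s+4\gamma+d}\in(1,4/3).$$
The bounds match up to constants for $r>r^*$ and up to logarithms for $r\le r^*$. We assume nothing about the shape of $\beta_2$. It may be constant on large sets or cross a level infinitely often.

We then remove all restrictions on $g$. Theorem 4.5 shows that a fixed distance of $\beta_1$ from the functions of $\beta_2$ can then be undetectable. If separation is measured by moving both slopes, the rate is $\psi_n$ up to logarithms. Theorem 4.6 recovers the rate $\rho_n$ for arbitrary $g$ when $d=1$, $s\ge3$ and the critical points of $\beta_2$ are uniformly non-degenerate and interior.

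### 1.3 Challenges

The first difficulty is that a pilot estimate $P$ of $\beta_2$ has an error of order $\psi_n$, far larger than the departures we want to detect. As in regression with generated covariates (Mammen, Rothe and Schienle, 2012), linearization produces the term $g'(P)(\beta_2-P)$. This term must be removed although $g'$ is unknown and barely continuous. We split $\beta_2-P$ into frequency bands. Each band is multiplied by its own difference quotient of $g$, whose step slightly exceeds the noise level of that band. The idea is reminiscent of the paralinearization of Bony (1981).

The second difficulty arises where $\beta_2$ is flat. A narrow range of levels may then cover most of the domain while saying little about $g'$. We use continuity to find a chord that estimates $g'$ roughly, and damp its noise by an unbiasedly estimated ridge projection.

The third is that the two covariance operators are unknown and may differ. A randomization removes them. It is in the spirit of the asymptotic equivalence of Meister (2011), but only one direction is needed.

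### 1.4 Organization of the article

Section 2 states the problem and Section 3 constructs the test. Section 4 contains the assumptions and results, and Section 5 discusses their limits. All proofs are in the Appendix.

### 1.5 Notation

We write $\|\cdot\|$ for $L_2$ and operator norms, $|B|$ for Lebesgue measure, and $\operatorname{osc}_Bf=\sup_Bf-\inf_Bf$. The symbols $\operatorname{cov}_I$ and $\operatorname{var}_I$ refer to the uniform law on $I$. Also $(x\otimes x')f=x\langle x',f\rangle$, and $\|\cdot\|_{-\gamma}$ is the dual norm of the Sobolev space $H^\gamma([0,1]^d)$. For a random element $\zeta$ of an $L_2$ space,
$$\|\zeta\|_\star^4=\iint\{\mathbb E\,\zeta(t)\zeta(t')\}^2\,dt\,dt'.$$

Let $q=\lceil s\rceil-1$. The ball $\mathcal S(s,L)$ consists of the functions on $[0,1]^d$ whose derivatives of orders $0,\dots,q$ are bounded by $L$, those of order $q$ being $(s-q)$-Hölder with constant $L$. The class $\mathcal G(r,L)$ is defined in the same way on $\mathbb R$, without a bound on the function itself.

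Constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the fixed parameters of the problem and on the wavelet basis. Throughout, $n$ is sufficiently large.

## 2 Formulation of the problem

### 2.1 Description of the model

Let $\mathcal T=[0,1]^d$ with $d\in\{1,2,3\}$. For $i=1,2$ we observe $n$ independent replicates of $(Y_i,X_i)$, where $X_i\in L_2(\mathcal T)$ and
$$Y_i=\alpha_i+\int_{\mathcal T}\beta_i(t)\{X_i(t)-\mathbb EX_i(t)\}\,dt+\epsilon_i .$$
The two samples are independent. The intercepts, the error variances and the laws of the covariates are unknown. Unequal sample sizes of the same order give the same rates, since observations can be discarded.

### 2.2 Statement of the problem

Let $\mathcal N_r$ be the set of pairs in $\mathcal S(s,L)^2$ with $\beta_1=g\circ\beta_2$ for some $g\in\mathcal G(r,L)$. Let $\mathcal N_{\rm all}$ be the corresponding set with $g$ unrestricted. Define
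$$\Delta=\inf_{g\ \text{Borel}}\|\beta_1-g\circ\beta_2\|.$$
Thus $\Delta^2=\mathbb E\operatorname{Var}\{\beta_1(U)\mid\beta_2(U)\}$ for $U$ uniform on $\mathcal T$. We test
$$H_0:(\beta_1,\beta_2)\in\mathcal N\qquad\text{against}\qquad H_1:\Delta\ge\rho,$$
where $\mathcal N$ is $\mathcal N_r$ or $\mathcal N_{\rm all}$.

Fix $\alpha\in(0,1/2)$. The separation rate $\operatorname{sep}_n(\mathcal N,\Delta)$ is the infimum of those $\rho$ for which some, possibly randomized, test has both error probabilities at most $\alpha$, uniformly over the models satisfying the conditions of Section 4.

## 3 Development of methodology

### 3.1 Estimation of $\beta$

Fix a boundary-corrected, tensor-product orthonormal wavelet basis $(\varphi_{j\nu})$ of regularity greater than $\max(s,\gamma)$. Let $\mathcal V_j$ be the approximation space at resolution $2^{-j}$, and $\Pi_j$ the projection onto it. We use the following standard facts (Cohen, Daubechies and Vial, 1993; Giné and Nickl, 2016, Chapter 4).

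- Wavelets and scaling functions of level $j$ have supremum norm $O(2^{jd/2})$. Their supports have diameter $O(2^{-j})$ and bounded overlap.
- $\Pi_j1=1$, and $\|f-\Pi_jf\|_\infty\lesssim2^{-js}$ for $f\in\mathcal S(s,L)$.
- $\|f\|_{-\gamma}^2\asymp\sum_{j,\nu}2^{-2j\gamma}\langle f,\varphi_{j\nu}\rangle^2$.

Choose $h=2^{-j_0}\asymp\psi_n^{1/s}$ and $K\lesssim\log n$ with $2^{-Ks}\psi_n\asymp\rho_n$. *Band* $0$ is $\mathcal V_{j_0}$, with its basis of scaling functions. Band $k\ge1$ is $\mathcal V_{j_0+k}\ominus\mathcal V_{j_0+k-1}$. Let $\beta_{i,k}$ be the projection of $\beta_i$ on band $k$, and put $\bar\beta_i=\sum_{k=0}^K\beta_{i,k}$. Then $\|\beta_i-\bar\beta_i\|_\infty\lesssim\rho_n$.

Choose $j_1$ with $p=\dim\mathcal V_{j_1}\asymp n^{1/2+d/(4\gamma)}$. Since $\gamma>d/2$, we have $p=o(n)$ and $j_1\ge j_0+K$. Let $\mathbf D$ be the $p\times p$ diagonal matrix equal to $2^{2\gamma(j_0+k)}$ on band $k$, and let $\kappa$ be a large constant. Treat each sample as follows.

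1. Regress the response on an intercept and the coordinates of the covariate in $\mathcal V_{j_1}$. Let $\hat{\mathbf b}$ be the slope vector, $\hat\sigma^2$ the residual variance and $\hat\Sigma$ the empirical covariance of the coordinates.
2. Obtain $Z$ by adding to $\hat{\mathbf b}$ a centred Gaussian vector with covariance $(\kappa^2\mathbf D-\hat\sigma^2\hat\Sigma^{-1})/n$. If this is not a covariance matrix, put $Z=0$.
3. Form $Z+Z_l-\bar Z$ for $l\le13$, where the $Z_l$ are independent $N(0,13\kappa^2\mathbf D/n)$ vectors with average $\bar Z$. This is the usual splitting of a Gaussian observation (Nemirovski, 2000).

By Lemma 4.1 we may treat the result as thirteen independent *copies* of
$$\hat\beta_{i,k}=\beta_{i,k}+\xi_{i,k},\qquad i=1,2,\quad 0\le k\le K.\tag{2}$$
Here the $\xi_{i,k}$ are independent, with i.i.d. $N(0,13\kappa^22^{2\gamma(j_0+k)}/n)$ coordinates in band $k$. We write $\hat\beta_i=\sum_k\hat\beta_{i,k}$ and $\xi_i=\sum_k\xi_{i,k}$.

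### 3.2 Formulation of test statistic

Put
$$\ell=\log n,\qquad w=\psi_n\ell,\qquad y=\psi_n\ell^2,\qquad \mu=\gamma+d/2,\qquad y_k=2^{k\mu}y .$$

**Screening.** The first copy gives the pilots $\tilde\beta_i=\hat\beta_{i,0}$. We reject at once unless
$$|\tilde\beta_1(t)-\tilde\beta_1(t')|\le L\{|\tilde\beta_2(t)-\tilde\beta_2(t')|+2w\}^{r\wedge1}+2w\quad\text{for all }t,t'.\tag{3}$$
For $r\le1$ this is the whole test. For $r>1$, we first lower $r$ if necessary so that
$$1<r\le1+d/(4s+4\gamma),\tag{4}$$
and put $\delta_n=\rho_n+y^r$. The upper limit in (4) exceeds $r^*$, so lowering $r$ does not change the order of $\delta_n$. Under $H_0$ we still have $|g'|\le L$, and $g'$ is $(r-1)$-Hölder with constant $2L$.

**Cells and bins.** Split $\mathcal T$ into dyadic cubes of side $h$, called *cells*. On each cell $Q$, let $P$ be the $L_2$ projection of $\tilde\beta_2$ on the polynomials of degree at most $q$, and let $\Omega_Q=\operatorname{osc}_QP$. The cell is *steep* if $\Omega_Q>y$ and *flat* otherwise. Steep cells can occur only if $s>1$.

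The *bins* are those sets $B_b=\{|P-by|\le3y\}$, $b\in\mathbb Z$, that have positive measure. Each point lies in at most seven bins. Let $B_b^\flat$ be the part of $B_b$ in flat cells. The operator $\mathsf C_b$ restricts a function to $B_b$ and subtracts its mean there.

**Chords.** Suppose that $\operatorname{osc}_{\mathcal T}\tilde\beta_2\ge4y$. The other case is treated in Section 3.3. A *chord* is a pair of points $(t,t')$, chosen as follows.

- For a steep cell, $t$ and $t'$ minimize and maximize its polynomial $P$.
- For a bin with $|B_b^\flat|>0$, take $t\in B_b^\flat$. Some point $t'$ satisfies $|\tilde\beta_2(t')-\tilde\beta_2(t)|\ge2y$. Follow a chain of adjacent cells from $t$ towards it, and take such a point $t'$ in the first cell that contains one. Relabel the two points so that $\tilde\beta_2(t')>\tilde\beta_2(t)$.

For a chord, put $N=\beta_{1,0}(t')-\beta_{1,0}(t)$ and $D=\beta_{2,0}(t')-\beta_{2,0}(t)$. Let $\hat N,\hat D$ be their versions from a fresh copy, and let $\varsigma^2$ be the known variance of $\hat D$. Define
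$$\theta=N\,\frac{1-e^{-D/\psi_n}}{D},\qquad \hat\theta=\hat N\int_0^{1/\psi_n}e^{-z\hat D-z^2\varsigma^2/2}\,dz .\tag{5}$$
The integral is a truncated form of the classical unbiased estimator of the reciprocal of a positive normal mean (see Andrews and Armstrong, 2017). This gives slopes $\theta_Q$ for steep cells and $\theta_b$ for bins. If $|B_b^\flat|=0$, put $\theta_b=\hat\theta_b=0$.

**Straightening the steep cells.** Partition each cell with $\Omega_Q>y_k$ into the maximal dyadic subcubes on which $P$ oscillates by at most $y_k$. Let $\mathcal I_k$ be the collection of these subcubes. Define
$$S_kf=\operatorname{cov}_I(P,f)/\operatorname{var}_I(P)\ \text{ on }I\in\mathcal I_k,\qquad S_kf=0\ \text{ elsewhere}.$$
Put $u=\beta_2-P$, $u_0=\beta_{2,0}-P$, and $u_k=\beta_{2,k}$ for $k\ge1$. On a steep cell $Q$, let $\Theta=\theta_Q$ and
$$\begin{aligned}\Theta_k&=\Theta+S_k(\bar\beta_1-\Theta\bar\beta_2),& F_1&=\bar\beta_1-\sum_{k=0}^Ku_k\Theta_k,\\ G_k&=2^{-ks}y\,(\Theta_k-S_0F_1),& F_2&=P.\end{aligned}\tag{6}$$
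On flat cells, let $F_i=\bar\beta_i$ and $G_k=0$. Under $H_0$, formula (6) slides the point $(\beta_2,\beta_1)$ along the graph of $g$ to the known abscissa $P$. The functions $G_k$ check that the slopes used for the different bands agree.

**Residuals.** Put
$$x_b=\mathsf C_bF_2,\qquad e_b=\mathsf C_b(F_1-\theta_bF_2).$$
Any fresh copy gives an estimate $x_b+\eta_b$ of $x_b$, where $\eta_b=\mathsf C_b(\mathbf 1_{B_b^\flat}\xi_2)$. The numbers
$$\tau_b=\|\eta_b\|_\star^2+\rho_n^2|B_b^\flat|,\qquad\lambda_b=\ell^2\tau_b$$
are known given the pilots. Let $W_b$ be $\lambda_b$ plus the inner product of the estimates of $x_b$ from the second and third copies. Define
$$\mathsf M_b=\mathrm{Id}-\frac{x_b\otimes x_b}{W_b},\qquad\omega_b=\Big(\frac{\lambda_b}{W_b}\Big)^{1/2},\qquad R_b=\mathsf M_be_b,\qquad E_b=\omega_be_b .$$
The full residual is $\mathbf R=((R_b)_b,(E_b)_b,(G_k)_k)$, an element of a direct sum of $L_2$ spaces.

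**The statistic.** Given the first three copies, we estimate $\mathbf R$ by substitution from five new ones:

- one gives all the chord slopes, through (5);
- one replaces $\bar\beta_1$ and $\bar\beta_2$ in $\Theta_k$, $F_1$ and $F_2$, and hence in $e_b$ and $G_k$;
- one replaces the $\beta_{2,k}$ in the $u_k$;
- two replace the two factors $x_b$ in $\mathsf M_b$.

Call the result $\hat{\mathbf R}$. The last five copies give an independent version $\hat{\mathbf R}'$, and
$$T_n=\langle\hat{\mathbf R},\hat{\mathbf R}'\rangle.\tag{7}$$

### 3.3 Implementation of the test

**Algorithm 1.**

1. Form the copies and reject if (3) fails. If (3) holds and $r\le1$, accept.
2. If $\operatorname{osc}_{\mathcal T}\tilde\beta_2\ge4y$, compute $T_n$ from (7). Put $T_n=0$ if some $W_b\le0$.
3. Otherwise use two fresh copies to compute $T_n=\min_{|\theta|\le L}\operatorname{cov}_{\mathcal T}(\hat\beta_1-\theta\hat\beta_2,\hat\beta_1'-\theta\hat\beta_2')$.
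4. Reject if $T_n>C_0\delta_n^2$, where $C_0$ is a sufficiently large constant.

## 4 Main results

Fix $s,L>0$, $\gamma>d/2$ and $A\ge3$. The following conditions are assumed throughout, for $i=1,2$.

On the covariates, for every $f\in L_2(\mathcal T)$:

**(C1)** $A^{-1}\|f\|_{-\gamma}^2\le\operatorname{Var}\langle X_i,f\rangle\le A\|f\|_{-\gamma}^2$.

**(C2)** $\mathbb E\langle X_i-\mathbb EX_i,f\rangle^4\le A(\operatorname{Var}\langle X_i,f\rangle)^2$.

*Remark.* Condition (C1) is a link condition of the kind used by Comte and Johannes (2012). It holds for Matérn covariances, including the Ornstein–Uhlenbeck process with $d=\gamma=1$. It is stronger than a condition on the decay of eigenvalues. It does not require spacings between eigenvalues, or common eigenfunctions in the two groups.

On the slopes and the errors:

**(S1)** $\beta_i\in\mathcal S(s,L)$.

**(E1)** $\epsilon_i\sim N(0,\sigma_i^2)$ is independent of $X_i$, and $A^{-1}\le\sigma_i^2\le A$.

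### 4.1 Properties of the residual

**Lemma 4.1.** *For a suitable constant $\kappa$, the output of Section 3.1, restricted to bands $0,\dots,K$, is within total variation distance $o(1)$ of thirteen independent copies of (2), uniformly over the model.*

From now on we work with exact copies. Let $\mathcal E$ be the event that $\max_i\|\tilde\beta_i-\beta_i\|_\infty\le w$ and, if $r>1$, that
$$\big|W_b-\|x_b\|^2-\lambda_b\big|\le\tfrac14\big(\|x_b\|\lambda_b^{1/2}+\lambda_b\big)\quad\text{for every bin}.\tag{8}$$

**Lemma 4.2.** *$\mathbb P(\mathcal E)\to1$ uniformly over the model.*

**Theorem 4.3.** *Assume (4) and condition on the first three copies. Suppose that $\mathcal E$ and (3) hold and that $\operatorname{osc}_{\mathcal T}\tilde\beta_2\ge4y$. Then:*

*(i) under $H_0:(\beta_1,\beta_2)\in\mathcal N_r$, we have $\|\mathbf R\|\lesssim\delta_n$;*

*(ii) for every pair of slopes, $\Delta\lesssim\|\mathbf R\|+\rho_n$;*

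*(iii) for every pair of slopes, $\mathbb E\hat{\mathbf R}=\mathbf R$ and $\|\hat{\mathbf R}-\mathbf R\|_\star\lesssim\rho_n+\|\mathbf R\|/\log n$.*

*Remark.* The functional $\Delta$ is discontinuous in $\beta_2$, and we do not estimate it. We estimate a majorant of it that is small under $H_0$.

### 4.2 The minimax separation rate

**Theorem 4.4.** *Under (C1), (C2), (S1) and (E1), for every $r>0$,*
$$c\Big\{\rho_n+\Big(\frac{\psi_n}{\log^2n}\Big)^r\Big\}\le\operatorname{sep}_n(\mathcal N_r,\Delta)\le C\Big\{\rho_n+(\psi_n\log^2n)^r\Big\}.$$
*In particular, $\operatorname{sep}_n(\mathcal N_r,\Delta)\asymp\rho_n$ when $r>r^*$. Algorithm 1 attains the upper bound. The lower bound holds even if the covariates are Gaussian with known laws and $g$ is required to be non-decreasing.*

*Remark.* The lower bound $\rho_n$ already holds for the hypothesis $\beta_1=0$ with $\beta_2$ known. For $r>r^*$, not knowing $g$, $\beta_2$ or the covariances therefore costs only a constant factor. For $r<r^*$ the cost is a power of $n$. The transformations considered by Guha Niyogi and Dhar (2024) have more than two derivatives, well above the threshold.

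### 4.3 Arbitrary transformations

Let $\Delta^\circ=\inf\{\|\beta_1-f_1\|+\|\beta_2-f_2\|:(f_1,f_2)\in\mathcal N_{\rm all}\}$.

**Theorem 4.5.** *Assume the conditions of Theorem 4.4.*

*(i) There is $c>0$ such that, for any tests of $\mathcal N_{\rm all}$ against $\Delta\ge c$, the two maximal error probabilities sum to at least $1-o(1)$.*

*(ii) $\psi_n/\log^2n\lesssim\operatorname{sep}_n(\mathcal N_{\rm all},\Delta^\circ)\lesssim\psi_n$.*

The least favourable slopes in this theorem are very flat. The next condition excludes them. Fix $c_0>0$ small enough that $c_0(t-1/2)^2\in\mathcal S(s,L)$.

**(S2)** $d=1$, $s\ge3$, $|\beta_2'|+|\beta_2''|\ge c_0$ on $[0,1]$, and $\min\{|\beta_2'(0)|,|\beta_2'(1)|\}\ge c_0$.

**Theorem 4.6.** *If (S2) is added to the conditions of Theorem 4.4, then $\operatorname{sep}_n(\mathcal N_{\rm all},\Delta)\asymp\rho_n$.*

## 5 Discussion

In the model studied here, a smooth transformation between the slopes need not be assumed. It can be checked at the detection rate before its form is examined. With a fixed number of groups, a Bonferroni combination tests at the same rate whether all slopes are functions of one reference slope.

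Some questions remain open. For $r\le r^*$ we have not determined the power of the logarithm. Algorithm 1 needs $s,\gamma,r,L$ and $A$, and its critical value comes from conservative bounds. We have not studied adaptation, sharper calibration or finite-sample performance. The restriction $d\le3$ enters only through the inequalities $(r-1)q\le1$ and $(r-1)\mu<s$, which are used on steep cells.

## Appendix A: Technical details

### A.1 Preliminary lemmas

**Lemma A.1.** *Let $\zeta,\zeta'$ be square-integrable random elements of an $L_2$ space.*

*(a) $\|\cdot\|_\star$ is a norm and $\|\zeta\|_\star^2\le\mathbb E\|\zeta\|^2$. For a non-random operator $\mathsf A$, $\|\mathsf A\zeta\|_\star\le\|\mathsf A\|\|\zeta\|_\star$.*

*(b) If $\zeta$ and $\zeta'$ are independent, then*
$$\mathbb E\langle\zeta,\zeta'\rangle^2\le\|\zeta\|_\star^2\|\zeta'\|_\star^2,\qquad\|\zeta'\zeta\|_\star\le\sup_t\{\mathbb E\zeta'(t)^2\}^{1/2}\|\zeta\|_\star .$$

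*(c) If $\zeta=(\zeta_b)$ lies in a direct sum, then $\sum_b\|\zeta_b\|_\star^4\le\|\zeta\|_\star^4$. If, for each $b$, $\mathbb E\,\zeta_b\otimes\zeta_{b'}$ is non-zero for at most $C$ indices $b'$, then $\|\zeta\|_\star^4\le C\sum_b\|\zeta_b\|_\star^4$.*

*Proof.* Let $\mathsf Tf=\langle\zeta,f\rangle\in L_2(\mathbb P)$. Then $\mathsf T^*\mathsf T=\mathbb E\,\zeta\otimes\zeta$, so $\|\zeta\|_\star$ is the Schatten 4-norm of $\mathsf T$. This gives (a).

For (b), the second-moment kernel of $\zeta'\zeta$ is the product of the two kernels, and its integral is $\mathbb E\langle\zeta,\zeta'\rangle^2$. Both claims follow from the Cauchy–Schwarz inequality.

For (c), $\|\zeta\|_\star^4=\sum_{b,b'}\|\mathsf T_b^*\mathsf T_{b'}\|_{\rm HS}^2$. The diagonal terms equal $\|\zeta_b\|_\star^4$. By Hölder's inequality for Schatten norms, each term is at most $\|\zeta_b\|_\star^2\|\zeta_{b'}\|_\star^2$. ∎

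We have $\|\xi_{i,k}\|_\star^4\asymp2^{(4\gamma+d)(j_0+k)}/n^2$. This grows geometrically in $k$, from order $h^d\psi_n^4$ at $k=0$ to order $\rho_n^4$ at $k=K$. Together with the localization of the basis, this gives
$$\sum_k\|\xi_{i,k}\|_\star\lesssim\rho_n,\qquad h^{d/4}\psi_n\lesssim\rho_n,\qquad\sup_t\mathbb E\xi_{i,k}(t)^2\lesssim2^{2k\mu}\psi_n^2.\tag{9}$$

**Proof of Lemma 4.1.** Consider one sample. Replacing $\beta$ by $\Pi_{j_1}\beta$ changes its law by a Kullback–Leibler divergence of
$$\frac{n}{2\sigma^2}\operatorname{Var}\langle X,\beta-\Pi_{j_1}\beta\rangle\lesssim np^{-2\gamma/d}\to0 .$$
We may therefore assume that $\beta\in\mathcal V_{j_1}$, with coordinate vector $\mathbf b$.

Let $\mathbf z_1,\dots,\mathbf z_n$ be the coordinate vectors of the covariates, centred at their expectation, and let $\Sigma$ be their covariance. Theorem 3.1 of Oliveira (2013) states that, under the moment bound (C2), with probability at least $1-\varepsilon$,
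$$n^{-1}\sum_m\mathbf z_m\mathbf z_m^{\rm T}\succeq\Big(1-7\sqrt{A\{p+2\log(2/\varepsilon)\}/n}\Big)\Sigma .$$
Moreover $\mathbb E|\Sigma^{-1/2}\bar{\mathbf z}|^2=p/n\to0$. Hence, using (C1), we have $\hat\Sigma\succeq\Sigma/2\succeq c\mathbf D^{-1}$ with probability tending to one. Take $\kappa^2=2A/c$.

Given such a design, $\hat{\mathbf b}\sim N(\mathbf b,\sigma^2\hat\Sigma^{-1}/n)$ is independent of $\hat\sigma^2$, and $\hat\sigma^2-\sigma^2=O_{\mathbb P}(n^{-1/2})$. Given also a value $\hat\sigma^2\le2A$, the vector $Z$ is Gaussian with mean $\mathbf b$ and covariance $\{\kappa^2\mathbf D+(\sigma^2-\hat\sigma^2)\hat\Sigma^{-1}\}/n$. After whitening by $\kappa^2\mathbf D/n$, this differs from the identity by $O_{\mathbb P}(\sqrt{p/n})$ in Frobenius norm. So $Z$ is within total variation $o(1)$ of $N(\mathbf b,\kappa^2\mathbf D/n)$.

Under this last law, the vectors $Z+Z_l-\bar Z$ are jointly Gaussian and uncorrelated, each with covariance $13\kappa^2\mathbf D/n$. ∎

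**Proof of Lemma 4.2.** The pilots have bias $O(\psi_n)$. A union bound on their Gaussian coordinates gives $\|\xi_{i,0}\|_\infty\lesssim\psi_n\sqrt\ell$ with probability tending to one. On this event there are $O(1/y)\le n$ bins.

Given the pilots,
$$W_b-\|x_b\|^2-\lambda_b=\langle x_b,\eta_b+\eta_b'\rangle+\langle\eta_b,\eta_b'\rangle.$$
The first term is Gaussian with variance at most $2\|x_b\|^2\tau_b$. The second is a weighted sum of products of independent standard normal variables, whose squared weights sum to at most $\tau_b^2$. By the Gaussian and Bernstein inequalities, the total is $O(\|x_b\|\sqrt{\ell\tau_b}+\ell\tau_b)$ with probability at least $1-n^{-2}$. Since $\lambda_b=\ell^2\tau_b$, a union bound gives (8). ∎

On $\mathcal E$, condition (3) holds under $H_0$. Conversely, on $\mathcal E$, condition (3) implies
$$|\beta_1(t)-\beta_1(t')|\le L\{|\beta_2(t)-\beta_2(t')|+4w\}^{r\wedge1}+4w .\tag{10}$$
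The next two lemmas assume the hypotheses of Theorem 4.3.

**Lemma A.2.** *(a) We have $|u|\lesssim w$ and $|u_k|\lesssim2^{-ks}w$. The oscillation of $\beta_2$ on an $O(h)$-neighbourhood of a cell $Q$ is $O(\operatorname{osc}_Q\beta_2+\psi_n)$.*

*(b) On a cube $I\in\mathcal I_k$ contained in the cell $Q$,*
$$|S_kf|\lesssim\operatorname{var}_I(f)^{1/2}/y_k,\qquad|S_ku|\lesssim(y_k/\Omega_Q)^{r-1}.$$
*In particular, $\|S_k\|\lesssim1/y_k$.*

*Proof.* On an $O(h)$-neighbourhood of $Q$, $\beta_2$ is within $O(\psi_n)$ of its Taylor polynomial $P_Q$ of degree $q$ at the centre of $Q$. The projection defining $P$ fixes $P_Q$ and is bounded in supremum norm. This gives $|u|\lesssim w$. The bound on $u_k$ follows from wavelet approximation. The last claim in (a) follows from the equivalence of norms on polynomials modulo constants.

That equivalence, after rescaling, also gives, for cubes $I\subset I'\subset Q$,
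$$\operatorname{var}_I(P)^{1/2}\asymp\operatorname{osc}_IP\gtrsim\{\operatorname{side}(I)/\operatorname{side}(I')\}^q\operatorname{osc}_{I'}P .$$
Let $I\in\mathcal I_k$. Taking $I'$ to be its parent gives $\operatorname{var}_I(P)^{1/2}\asymp y_k$, and the Cauchy–Schwarz inequality yields the first bound in (b). Taking $I'=Q$ gives $\operatorname{side}(I)\lesssim h(y_k/\Omega_Q)^{1/q}$.

Since $s>1$, we have $|\nabla(\beta_2-P_Q)|\lesssim\psi_n/h$ on $Q$. Norm equivalence gives $|\nabla(P_Q-P)|\lesssim w/h$. Hence $|S_ku|\lesssim(w/y_k)(y_k/\Omega_Q)^{1/q}$. The second bound follows because $w\le y_k<\Omega_Q$, and because $1/q\ge r-1$ by (4) and $d\le3$. ∎

**Lemma A.3.** *(a) For every chord, $\mathbb E\hat\theta=\theta$, $|\theta|\lesssim1$ and $\operatorname{Var}\hat\theta\lesssim(\psi_n/y)^2$.*

*(b) Under $H_0$, $|\theta_Q-g'(P)|\lesssim\Omega_Q^{r-1}$ on a steep cell $Q$, and $|\theta_b-g'(by)|\lesssim y^{r-1}$ if $|B_b^\flat|>0$.*

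*(c) The slopes $\hat\theta_Q$ of cells more than $Ch$ apart are independent. The noise coordinates entering $\hat\theta_b$ and $\eta_b$ are disjoint from those entering $\hat\theta_{b'}$ and $\eta_{b'}$ when $|b-b'|>C$.*

*Proof.* For the chord of a steep cell, $D=\Omega_Q+O(w)$. By Lemma A.2(a), within distance $O(h)$ of $Q$ the function $\beta_2$ differs from any value of $P$ on $Q$ by $O(\Omega_Q)$.

For the chord of a bin, the chain does not stop in its first cell, because there $\operatorname{osc}\tilde\beta_2\le y+O(w)<2y$. On every cell of the chain before the last, $|\beta_2-by|\lesssim y$. By Lemma A.2(a), this bound also holds within distance $O(h)$ of $t$, of $t'$ and of $B_b^\flat$. In particular $y\le D\lesssim y$.

Every basis function entering $\hat\theta_b$ or $\eta_b$ is therefore supported in $\{|\beta_2-by|\le Cy\}$. Every one entering $\hat\theta_Q$ is supported within $O(h)$ of $Q$. This proves (c).

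For both kinds of chord $D\ge y/2$, so (10) gives $|N|\lesssim D$. The integrand in (5) has mean $e^{-zD}$. Since $\varsigma\lesssim\psi_n$, its standard deviation is
$$e^{-zD}(e^{z^2\varsigma^2}-1)^{1/2}\lesssim z\psi_ne^{-zD}.$$
The integral thus has mean $(1-e^{-D/\psi_n})/D$ and standard deviation $O(\psi_n/D^2)$. It is independent of $\hat N$, whose standard deviation is $O(\psi_n)$. This proves (a).

Under $H_0$, let $v$ be a value of $P$ on $Q$, or $v=by$, according to the kind of chord. Within $O(h)$ of $t$ and $t'$ we have $\beta_1=g(v)+g'(v)(\beta_2-v)+O(D^r)$. The projection $\Pi_{j_0}$ is local, is bounded in supremum norm and fixes constants. Hence $N=g'(v)D+O(D^r)$. As $e^{-D/\psi_n}\le e^{-\ell^2/2}\le y^{r-1}$, part (b) follows. ∎

### A.2 Proof of Theorem 4.3

From (8), $W_b\ge(\|x_b\|^2+\lambda_b)/2$ and $|W_b-\|x_b\|^2|\le\|x_b\|\lambda_b^{1/2}+2\lambda_b$. Consequently
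$$\|\mathsf M_b\|\le1,\qquad\omega_b\le\sqrt2,\qquad\|\mathsf M_bx_b\|+\omega_b\|x_b\|\lesssim\lambda_b^{1/2}.\tag{11}$$
If $|B_b^\flat|=0$, then $\lambda_b=0$, and $W_b=\|x_b\|^2>0$ because the level sets of a non-constant polynomial are null. In that case $\mathsf M_b$ is the orthogonal projection onto the complement of $x_b$.

By (10), both $\bar\beta_i$ oscillate by $O(y_k)$ on each cube of $\mathcal I_k$. Lemmas A.2 and A.3 then give, in turn, on steep cells,
$$|S_k\bar\beta_i|\lesssim1,\qquad|\Theta_k|\lesssim1,\qquad|F_1-\bar\beta_1|\lesssim w,\qquad|S_0F_1|\lesssim1.\tag{12}$$

**Part (i).** Let $t$ lie in a steep cell $Q$, and put $v=P(t)$. We claim that
$$|\Theta_k(t)-g'(v)|\lesssim y_k^{r-1}+\rho_n/y_k.\tag{13}$$
If $y_k\ge\Omega_Q$, then $\Theta_k=\theta_Q$ and Lemma A.3(b) applies. Otherwise $t$ lies in some $I\in\mathcal I_k$, on which
$$\bar\beta_1-\theta_Q\bar\beta_2=\text{const}+\{g'(v)-\theta_Q\}(P+u)+O(y_k^r+\rho_n).$$
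Since $S_k1=0$ and $S_kP=1$ on $I$,
$$\Theta_k(t)-g'(v)=\{g'(v)-\theta_Q\}S_ku(t)+O(y_k^{r-1}+\rho_n/y_k).$$
The first term is $O\{\Omega_Q^{r-1}(y_k/\Omega_Q)^{r-1}\}=O(y_k^{r-1})$. This proves (13).

As $s>1$, $d\le3$ and $\gamma>1/2$, condition (4) gives
$$(r-1)\mu\le\frac{3\gamma+9/2}{4\gamma+4}<1<s.$$
Put $\varepsilon=s-(r-1)\mu>0$. Then (13) implies
$$2^{-ks}y\,|\Theta_k-g'(P)|\lesssim2^{-k\varepsilon}\delta_n.\tag{14}$$
Using $\sum_ku_k=\bar\beta_2-P$ and $|u_k|\lesssim2^{-ks}y$, we obtain
$$F_1=g(\beta_2)-g'(P)(\beta_2-P)+O(\delta_n)=g(P)+O(\delta_n).$$
Expanding $g$ on each cube of $\mathcal I_0$ now gives $S_0F_1=g'(P)+O(\delta_n/y)$. With (14), this yields $|G_k|\lesssim2^{-k\varepsilon}\delta_n$.

The relation $F_1=g(F_2)+O(\delta_n)$ also holds on flat cells, because $g$ is Lipschitz. On $B_b$ we have $|F_2-by|\le4y$, so
$$F_1=g(by)+g'(by)(F_2-by)+O(\delta_n).$$
If $|B_b^\flat|>0$, Lemma A.3(b) gives $|e_b|\lesssim\delta_n$. If $|B_b^\flat|=0$, then $E_b=0$ and $\mathsf M_b$ annihilates the linear term. In either case $\|R_b\|^2+\|E_b\|^2\lesssim\delta_n^2|B_b|$. Summing over $b$ and $k$ proves (i).

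**Part (ii).** On $B_b$ we have $R_b=F_1-c_b-\vartheta_bF_2$, where $c_b$ is a constant and $\vartheta_b=\theta_b+\langle x_b,e_b\rangle/W_b$. Define the Borel function
$$g^*(v)=c_b+\vartheta_bv\quad\text{for }by\le v<(b+1)y,$$
with $g^*=0$ on intervals that have no bin. The sets $B_b^\circ=\{by\le\beta_2<(b+1)y\}$ partition $\mathcal T$. The set $B_b$ contains $B_b^\circ$, and also every cube of $\mathcal I_0$ that meets $B_b^\circ$.

On the flat part of $B_b^\circ$,
$$\beta_1-g^*(\beta_2)=R_b+(\beta_1-\bar\beta_1)-\vartheta_b(\beta_2-\bar\beta_2).$$
The slope $\vartheta_b$ may be large, but it is controlled by $E_b$:
$$\rho_n^2|B_b^\flat|(\vartheta_b-\theta_b)^2\le\lambda_b\|x_b\|^2\|e_b\|^2/W_b^2\le2\|E_b\|^2.$$
The flat cells therefore contribute $O(\|\mathbf R\|^2+\rho_n^2)$ to $\|\beta_1-g^*\circ\beta_2\|^2$.

On the steep part of $B_b^\circ$ we have $S_0F_1-\vartheta_b=S_0R_b$. Substituting (6) gives the identity
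$$\beta_1-g^*(\beta_2)=R_b+u\,S_0R_b+\sum_ku_k(\Theta_k-S_0F_1)+(\beta_1-\bar\beta_1)-(\beta_2-\bar\beta_2)S_0F_1 .$$
By Lemma A.2, the second term has norm $O(\|R_b\|)$ on this set. The sum does not depend on $b$, and its norm over all steep cells is at most
$$C\ell^{-1}\sum_k\|G_k\|\lesssim\ell^{-1}\sqrt{K+1}\,\|\mathbf R\|\lesssim\|\mathbf R\|.$$
The last two terms are $O(\rho_n)$ pointwise, by (12). Hence $\Delta\le\|\beta_1-g^*\circ\beta_2\|\lesssim\|\mathbf R\|+\rho_n$.

**Part (iii).** Every product in $\hat{\mathbf R}$ is a product of unbiased estimators from different copies, so $\mathbb E\hat{\mathbf R}=\mathbf R$. A dot will denote an estimate minus its mean.

On steep cells, $\dot\Theta_k=U_k+V_k$, where
$$U_k=\dot\Theta\,(1-S_k\bar\beta_2),\qquad V_k=S_k(\xi_1-\hat\Theta\xi_2).$$
The field $U_k$ is centred, has pointwise variance $O(\psi_n^2/y^2)$, and is independent across distant cells. We apply Lemma A.1(c) to it, with cells as blocks, and Lemma A.1(a,b) to $V_k$. With (9), this gives
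$$\|U_k\|_\star\lesssim h^{d/4}\psi_n/y\lesssim\rho_n/y,\qquad\|V_k\|_\star\lesssim\rho_n/y_k.$$

Write $\hat u_k=u_k+\xi_{2,k}'$. Then $\dot F_1=\xi_1$ on flat cells, while on steep cells
$$\dot F_1=\xi_1-\sum_k\big\{\xi_{2,k}'(\Theta_k+U_k)+u_kU_k+\hat u_kV_k\big\}.$$
By Lemma A.1(b), (9) and (12), the three terms in braces have $\star$-norms of order at most
$$\|\xi_{2,k}\|_\star,\qquad\frac{w\rho_n}{y}=\frac{\rho_n}{\ell},\qquad\frac{(w+2^{k\mu}\psi_n)\rho_n}{y_k}\lesssim\frac{\rho_n}{\ell}.$$
The last bound is the reason for the choice of the steps $y_k$. Since $K\lesssim\ell$, we get $\|\dot F_1\|_\star\lesssim\rho_n$. It follows that $\|\dot G_k\|_\star\lesssim2^{-ks}\rho_n$, which is summable in $k$.

Next, $\dot e_b=\zeta_b-\dot\theta_bx_b$ with $\zeta_b=\mathsf C_b\dot F_1-\hat\theta_b\eta_b$. The map $f\mapsto(\mathsf C_bf)_b$ has norm at most $\sqrt7$, so Lemma A.1 gives
$$\|(\zeta_b)_b\|_\star\lesssim\rho_n,\qquad\sum_b\tau_b^2\lesssim\rho_n^4.$$
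The elements $\dot\theta_b\mathsf M_bx_b$ and $\dot\theta_b\omega_bx_b$ are centred and are independent for distant $b$. By (11) and Lemma A.3(a), their expected squared norms are $O(\ell^{-4}\lambda_b)=O(\tau_b)$. Lemma A.1(c) yields
$$\|(\mathsf M_b\dot e_b)_b\|_\star+\|(\dot E_b)_b\|_\star\lesssim\rho_n.\tag{15}$$

Finally, $\dot R_b=\mathsf M_b\dot e_b+\dot{\mathsf M}_b\hat e_b$. Here
$$\dot{\mathsf M}_b=-(\eta_b'\otimes x_b+x_b\otimes\eta_b''+\eta_b'\otimes\eta_b'')/W_b,$$
where $\eta',\eta''$ are independent of each other and of $\hat e$. Lemma A.1(b) gives
$$\|\dot{\mathsf M}_b\hat e_b\|_\star\le\frac{2\|x_b\|\tau_b^{1/2}+\tau_b}{W_b}\|\hat e_b\|_\star\lesssim\Big(\frac{\tau_b}{W_b}\Big)^{1/2}\|\hat e_b\|_\star=\frac{\|\hat E_b\|_\star}{\ell}.$$
Given $\hat e$, these blocks are centred and are independent for distant $b$. Both parts of Lemma A.1(c), together with (15), show that
$$\|(\dot{\mathsf M}_b\hat e_b)_b\|_\star\lesssim\ell^{-1}\|(\hat E_b)_b\|_\star\lesssim\ell^{-1}(\|\mathbf R\|+\rho_n).$$
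Adding the bounds proves (iii). ∎

### A.3 Proof of the upper bound in Theorem 4.4

By Lemmas 4.1 and 4.2, we may work with exact copies and on $\mathcal E$, at a cost of $o(1)$ in each error probability. Screening then never rejects under $H_0$, so it remains to consider the case where (3) holds.

*Case $r\le1$.* By (10), $\beta_1$ oscillates by $O(w^r)$ on each set $\{bw\le\beta_2<(b+1)w\}$. A step function $g$ then shows that $\Delta\lesssim w^r$. So screening rejects whenever $\Delta\ge Cw^r$.

*Case $r>1$ and $\operatorname{osc}_{\mathcal T}\tilde\beta_2\ge4y$.* Given the first three copies, $\mathbb ET_n=\|\mathbf R\|^2$. By Lemma A.1(b),
$$\operatorname{Var}T_n\le2\|\mathbf R\|^2\|\dot{\mathbf R}\|_\star^2+\|\dot{\mathbf R}\|_\star^4.$$
Theorem 4.3(iii) and Chebyshev's inequality give, with probability at least $1-\alpha/2$,
$$\big|T_n-\|\mathbf R\|^2\big|\le\tfrac12\|\mathbf R\|^2+C\rho_n^2.$$
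On this event, part (i) gives $T_n\le C_0\delta_n^2$ under $H_0$, if $C_0$ is large. Part (ii) gives $T_n>C_0\delta_n^2$ when $\Delta\ge C_1\delta_n$, if $C_1$ is large.

*Case $r>1$ and $\operatorname{osc}_{\mathcal T}\tilde\beta_2<4y$.* Let $m_\theta$ be $\bar\beta_1-\theta\bar\beta_2$ minus its mean, and let $T_\theta$ be the quantity minimized in step 3 of Algorithm 1. All the $m_\theta$ lie in a fixed space of dimension at most two. By Lemma A.1 and (9), the projection of each noise on this space has norm $O_{\mathbb P}(\rho_n)$, and the inner products of independent centred noises are $O_{\mathbb P}(\rho_n^2)$. So, with probability at least $1-\alpha/2$,
$$\big|T_\theta-\|m_\theta\|^2\big|\le\tfrac12\|m_\theta\|^2+C\rho_n^2\quad\text{for all }|\theta|\le L.$$
Under $H_0$, take $\theta=g'(v)$ for any value $v$ of $\beta_2$. Then $\|m_\theta\|\lesssim\delta_n$. Under $H_1$, $\|m_\theta\|\ge\Delta-C\rho_n$ for all $|\theta|\le L$. We conclude as in the previous case. ∎

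### A.4 Proofs of the lower bound in Theorem 4.4 and of Theorem 4.5

Fix Gaussian covariates satisfying (C1), and fix the intercepts and error variances.

**Reduction to a sequence model.** Choose a smooth $\phi$ with compact support in $(0,1)^d$ such that $|\phi|\le1$, $\phi=1$ on a set of positive measure, and $\phi$ is orthogonal to all polynomials of degree at most $\gamma$. To obtain one, start from a narrow plateau and repeatedly subtract a disjoint translate of the current function.

Let $\phi_1,\dots,\phi_J$ be rescaled copies of $\phi$, of height one, on distinct dyadic cubes of side $h'$, with $J\le n$. Piecewise polynomials on this grid approximate the unit ball of $H^\gamma$ to within $O(h'^\gamma)$ in $L_2$. Therefore
$$\Big\|\sum_\nu z_\nu\phi_\nu\Big\|_{-\gamma}^2\lesssim h'^{2\gamma+d}|z|^2.$$

Suppose that one slope is fixed, and the other is a fixed function plus $\sum_\nu z_\nu\phi_\nu$. The $n\times J$ design matrix $\mathbf X$ for $z$ has independent centred Gaussian rows with covariance at most $Ch'^{2\gamma+d}\,\mathrm{Id}$. With probability tending to one,
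$$\|\mathbf X\|^2/\sigma^2\le\Lambda:=C'nh'^{2\gamma+d}.$$
On this event, the responses can be generated from $Z\sim N(z,\Lambda^{-1}\mathrm{Id})$. One adds to $\mathbf XZ$ the fixed part of the mean and Gaussian noise of covariance $\sigma^2\mathrm{Id}-\mathbf X\mathbf X^{\rm T}/\Lambda$. It therefore suffices to bound the total variation between mixtures in this sequence model.

**The bound $\rho_n$.** Take $h'\asymp\rho_n^{1/s}$ and $\beta_2=c_0(t_1-1/2)^2$, where $t_1$ is the first coordinate and $c_0$ is small enough for (S1). Under the null, let $\beta_1=0$. Under the alternative, let $\beta_1=ch'^s\sum_\nu\pm\phi_\nu$, with independent uniform signs and with the sum over all cubes in $\{t_1\le1/2\}$.

Every function of $\beta_2$ is symmetric about $t_1=1/2$. Hence $\Delta\ge\|\beta_1\|/\sqrt2\gtrsim\rho_n$. The $\chi^2$ divergence of the mixture from the null law satisfies
$$1+\chi^2=\cosh(\Lambda c^2h'^{2s})^J\le\exp(Cc^4n^2h'^{4s+4\gamma+d})\le\exp(C''c^4).$$
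For small $c$, the slope $\beta_1$ satisfies (S1) and the total variation is less than $(1-2\alpha)/2$. This proves the first lower bound.

**Two priors with matching moments.** This step follows the method used for testing positivity by Juditsky and Nemirovski (2002); see also Cai and Low (2011) and Blanchard et al. (2018). Take $h'=h$, and let $M=ch^s$ with $c$ so small that $4\Lambda M^2\le1$. Put $m=\lceil\log n\rceil$ and $a=M/m^2\asymp\psi_n/\log^2n$.

Let $v_0,\dots,v_m$ be the extreme points of the Chebyshev polynomial $\mathrm T_m$, mapped to $[0,M]$, and let $l_0,\dots,l_m$ be their Lagrange polynomials. For $z^*\in\{M+a,M+2a\}$ the numbers $l_j(z^*)$ alternate in sign, so
$$\sum_j|l_j(z^*)|=\mathrm T_m(2z^*/M-1)\le\mathrm T_m(1+4/m^2)\le\cosh\sqrt8<9.$$
Consider the measure with mass $l_j(z^*)^+$ at each $v_j$, and the measure with mass $1$ at $z^*$ and mass $l_j(z^*)^-$ at each $v_j$. By Lagrange interpolation, they have equal moments of orders $0,\dots,m$.

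Normalize these measures and average over the two values of $z^*$. This gives probability measures $\pi_0$ on $[0,M]$ and $\pi_1$ on $[0,2M]$ with equal moments up to order $m$. The measure $\pi_1$ has mass at least $1/18$ at each of $M+a$ and $M+2a$.

Expand the densities of $\pi_0*N(0,\Lambda^{-1})$ and $\pi_1*N(0,\Lambda^{-1})$, relative to $N(0,\Lambda^{-1})$, in Hermite polynomials. The Cauchy–Schwarz inequality bounds their total variation by
$$\frac12\Big\{\sum_{k>m}\frac{\Lambda^k}{k!}\Big(\int z^k\,d(\pi_0-\pi_1)\Big)^2\Big\}^{1/2}\le(m!)^{-1/2}.$$
For independent coordinates, the total variation is therefore at most $n(m!)^{-1/2}\to0$.

**The slopes.** Let $\Phi$ and $\Phi_1$ be smooth, odd and non-decreasing. Require that $\Phi=1$ on $[1,\infty)$, that $\Phi_1=0$ on $[0,1/8]$, and that $\Phi_1=1$ on $[1/4,\infty)$. Put $x=t_1-1/2$ and $\mathcal T_\pm=\{\pm x\ge1/4\}$. For a small $\varepsilon>0$, define
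$$\beta_1=\varepsilon\,\Phi(\Phi(8x)),\qquad\beta_2=a\Phi(8x)+M\Phi_1(x)-\sum_{\mathcal T_+}z_\nu\phi_\nu+\sum_{\mathcal T_-}z_\nu\phi_\nu ,$$
where the sums run over the cubes in the indicated regions. Both slopes satisfy (S1) when $c$ and $\varepsilon$ are small.

If the $z_\nu$ are drawn from $\pi_0$, then $\beta_2\ge a$ for $x\ge1/8$ and $\beta_2\le-a$ for $x\le-1/8$. In between, $\beta_2=a\Phi(8x)$. Hence $\beta_1=g\circ\beta_2$ for the non-decreasing function $g(v)=\varepsilon\Phi(v/a)$.

If they are drawn from $\pi_1$, then with probability tending to one each of the values $M+a$ and $M+2a$ occurs in a fixed fraction of the cubes on each side. On that event, $\beta_2$ vanishes on a subset of each of $\mathcal T_\pm$ whose measure is bounded below. As $\beta_1=\pm\varepsilon$ on $\mathcal T_\pm$, it follows that $\Delta\gtrsim\varepsilon$.

Taking $\varepsilon=c'a^r$ with $c'$ small puts $g$ in $\mathcal G(r,L)$. This completes the proof of Theorem 4.4. Taking $\varepsilon$ to be a small constant proves Theorem 4.5(i).

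**Theorem 4.5(ii).** Keep $\varepsilon$ constant. On the same event, each of $\mathcal T_\pm$ contains a set on which $\beta_2\ge a$ and a set on which $\beta_2\le-a$, both of measure bounded below. These are the zero sets of the bumps and the plateaus with $z_\nu=M+2a$.

Suppose that $(f_1,f_2)\in\mathcal N_{\rm all}$ lies within $c''a$ of $(\beta_1,\beta_2)$, with $c''$ small. Then $f_2$ takes both signs on each of the connected sets $\mathcal T_\pm$, so it vanishes at some points $t_\pm\in\mathcal T_\pm$. Hence $f_1(t_+)=f_1(t_-)$. But $f_1-\beta_1$ lies in a fixed Hölder ball and tends to zero in $L_2$, so it tends to zero uniformly. This contradicts $\beta_1(t_\pm)=\pm\varepsilon$. Thus $\Delta^\circ\gtrsim a$, which proves the lower bound.

For the upper bound, (9) gives $\mathbb E\|\tilde\beta_i-\beta_i\|^2\lesssim\psi_n^2$. Since $\Delta^\circ$ is the distance to a fixed set, it is 1-Lipschitz. So it suffices to reject when its value at the pilots exceeds $C\psi_n$. ∎

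### A.5 Proof of Theorem 4.6

The slope $\beta_2$ used for the bound $\rho_n$ in Section A.4 satisfies (S2), which gives the lower bound. Since $3/2>r^*$, the upper bound follows from Theorem 4.4, with a larger $L$, once we show that every null pair satisfying (S2) has a link in $\mathcal G(3/2,C)$.

Both $\beta_i''$ are bounded and Lipschitz. If $|\beta_2'(t)|$ is below a small constant, (S2) implies that $t$ is bounded away from the endpoints, and that $|\beta_2''|\ge c_0/4$ on a fixed neighbourhood of $t$. There is then a critical point within $C|\beta_2'(t)|$ of $t$. Thus the set $\mathcal Z$ of critical points consists of at most $C$ uniformly separated interior strict extrema, and
$$|\beta_2'(t)|\gtrsim\min\{1,\operatorname{dist}(t,\mathcal Z)\}.\tag{16}$$

Let $t^*\in\mathcal Z$. Arbitrarily near $t^*$ there are points on opposite sides with equal values of $\beta_2$, and hence equal values of $\beta_1$. Rolle's theorem and continuity give $\beta_1'(t^*)=0$. Near $t^*$ we therefore have
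$$\frac{\beta_1'(t)}{\beta_2'(t)}=\frac{\int_0^1\beta_1''(t^*+z(t-t^*))\,dz}{\int_0^1\beta_2''(t^*+z(t-t^*))\,dz}.$$
With (16), this shows that $\beta_1'/\beta_2'$ extends to a function $\chi$ on $[0,1]$ whose supremum norm and Lipschitz constant are at most $C$.

On the image of each monotone piece of $\beta_2$, the link $g$ is continuously differentiable, with $g'\circ\beta_2=\chi$. On such a piece, (16) gives $|\beta_2(t)-\beta_2(t')|\gtrsim|t-t'|^2$. So $g'$ is $1/2$-Hölder on each image, with a bounded constant.

Every interior level of the range of $\beta_2$ is crossed at some point. That point is not a strict extremum and so is not critical. Hence $g'$ is continuous on the whole range. The range is covered by at most $C$ of the images, so $g'$ is $1/2$-Hölder on it. Extending $g$ linearly outside the range gives a link in $\mathcal G(3/2,C)$. ∎
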